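# Optimal Encoding of a Scalar Linear Diffusion by Gaussian Sensors: a Sharp Threshold for the Number of Preferred Stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of spiking sensors with Gaussian tuning curves may be described by a distribution over preferred stimuli. For dynamic states, this distribution has been optimized within parametric families, using approximate filters. We optimize over all distributions, for the exact Bayesian filter, and ask how many distinct preferred stimuli the optimum uses. The state is a scalar stationary Ornstein–Uhlenbeck process, the tuning width and population size are given, and the criterion is the mean square error at a fixed finite time. We prove that every optimal distribution has finite support. As the population grows, the size of the support stays bounded if the prior variance is below two thirds of the squared tuning width, and diverges if it is above this value. For sufficiently narrow priors it is eventually exactly two. The borderline case is left open.

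## 1 Introduction

An agent that tracks a changing environment through noisy sensors must decide where to place them. When the sensors are neurons, the observations form a point process, and each cell fires most strongly near its *preferred stimulus*. Placing the sensors then means distributing preferred stimuli over the stimulus space. Sensory systems do not always spread them evenly. Cells coding interaural time differences, for example, may concentrate away from the most common stimuli [1].

Most theoretical work on this problem considers static stimuli and uses Fisher information in place of the estimation error. Harper and McAlpine [2] found numerically that a narrow prior favors two distinct subpopulations, and a wide prior a homogeneous population. Ganguli and Simoncelli [3] obtained smooth optimal densities in a model where tuning widths scale inversely with cell density. Fisher information can, however, be a poor guide to the Mean Square Error (MSE) [4]. Direct analysis of the MSE has mostly relied on uniform populations [5], [6], for which the posterior is Gaussian [7].

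Harel, Meir and Opper [8] (see also [9], [10]) allowed the population to be an arbitrary measure, observing a dynamic state. In their model the absence of spikes is informative and the posterior is not Gaussian. Using an assumed density filter, they numerically optimized the center and variance of a Gaussian population. They found a narrow, displaced population for a narrow prior, and a broad population for a wide prior. This suggests a question that, to our knowledge, has not been posed. *If neither the posterior nor the population is assumed Gaussian, how many distinct preferred stimuli does the optimal population use, and is there a sharp boundary between the two regimes?*

Discrete optima are known in related settings. Smith [11] combined an optimality condition with analyticity to show that capacity-achieving inputs of the amplitude-constrained Gaussian channel are discrete, and we borrow this scheme. Our optimality conditions are of the kind familiar in experimental design [12]. Braess and Dette [13] showed that the support of Bayesian designs based on Fisher information can grow without bound as the prior widens. In [14], discreteness concerns the firing levels of a tuning curve. None of these works treats the error of a nonlinear filter, or identifies a finite prior width at which the support ceases to be bounded.

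Technically, the difficulty is that the error has no closed form. We work instead with an exact formula for its derivative with respect to the population. A limiting variational problem identifies the threshold. Weak convergence to its solution cannot bound the number of atoms, since atoms may merge or escape to infinity. We exclude both possibilities by showing that, below the threshold, the posterior over paths is log-concave on a thin tube that carries almost all its mass.

The main contributions, all for a scalar stationary linear state, a common tuning width and a finite horizon, are the following: *(i)* Proof that every MSE-optimal population has finite support, whatever its size. *(ii)* Determination of the limiting population and the optimal error constant for large populations. *(iii)* A sharp threshold, at a prior variance of two thirds of the squared tuning width, between bounded and diverging numbers of preferred stimuli. *(iv)* Exact optimality of two subpopulations when the prior is narrow enough and the population large enough.

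## 2 Problem Formulation

### 2.1 Heuristic formulation

We measure the state in units of the tuning width $\sigma_{\rm r}$. A sensor with preferred stimulus $\theta$ fires at a rate proportional to $\lambda(X_t-\theta)$, and provides Fisher information at a rate proportional to $k(X_t-\theta)$, where
$$\lambda(u)\triangleq e^{-u^2/2},\qquad k(u)\triangleq u^2\lambda(u).$$
As in [8], the population is described by a distribution $f(d\theta)$ and a coefficient $h$ proportional to the number of sensors. Its total firing rate at state $x$ is $h\Lambda_f(x)$ and its information rate is $hJ_f(x)$, where
$$\Lambda_f\triangleq\lambda*f,\qquad J_f\triangleq k*f=\Lambda_f''+\Lambda_f .\tag{1}$$

The threshold can be anticipated as follows. By analogy with the Kalman–Bucy filter, the squared error near $x$ should be proportional to $(hJ_f(x))^{-1/2}$. Additional information at $x$ is then worth $p(x)J_f(x)^{-3/2}$, up to a constant, where $p=\mathcal N(0,\sigma^2)$ is the prior density. Beyond the outermost sensor, this behaves roughly as $\exp(-x^2/2\sigma^2+3x^2/4)$. Ever more remote sensors should therefore be needed when $\sigma^2>2/3$. This argument serves only as motivation.

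### 2.2 Rigorous formulation

Fix $0<T<\infty$, $a<0$ and $D>0$. The state obeys
$$dX_t=aX_t\,dt+D\,dW_t,\qquad X_0\sim p=\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{D^2}{2|a|}.$$
In the notation of [8], $\sigma=\sigma_{\rm p}/\sigma_{\rm r}$. Let $\rho=hf$ be a finite measure on $\mathbb R$, with mass $|\rho|$. Given $X$, the observation $N$ is a Poisson process on $[0,T]\times\mathbb R$ with intensity $\lambda(X_t-\theta)\rho(d\theta)dt$.

A record $\omega=((t_i,\theta_i))_{i\le n}$ has likelihood
$$L_\omega(X)\triangleq\exp\Big(-\int_0^T\Lambda_\rho(X_t)dt\Big)\prod_{i\le n}\lambda(X_{t_i}-\theta_i)\in(0,1]\tag{2}$$
with respect to $\frac1{n!}\prod_i dt_i\,\rho(d\theta_i)$. The posterior law $P_N$ of the path has density proportional to $L_N$ with respect to the prior. We write $\mathrm E_N$ for the posterior expectation and $\|\cdot\|$ for the supremum norm. The letters $c,C$ denote positive constants, independent of $h$, which may change from line to line.

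### 2.3 Encoding and decoding

Decoding is exact, so the error is
$$\epsilon(\rho)\triangleq\mathrm E[\tilde X^2],\qquad \tilde X\triangleq X_T-\mathrm E_NX_T .$$
Let $\mathcal P$ be the set of measures on $\mathbb R$ of mass at most one. It is compact in the vague topology. A population is *optimal* if it minimizes $\epsilon(hf)$ over $f\in\mathcal P$.

**Theorem 1.** *For every $h>0$ an optimal population exists. Every optimal population has unit mass and finite support.*

Let $f_h$ be any choice of optimal populations, and let $K_h$ be the number of atoms of $f_h$. Define
$$F(f)\triangleq\int p(x)J_f(x)^{-1/2}dx .$$

**Theorem 2.** *The functional $F$ has a unique minimizer $f_\infty$ in $\mathcal P$. As $h\to\infty$, we have $f_h\to f_\infty$ weakly and $\sqrt h\,\epsilon(hf_h)\to DF(f_\infty)$. The measure $f_\infty$ is symmetric. Its support has at least two points and no accumulation point, and it is finite if and only if $\sigma^2\le2/3$.*

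**Theorem 3.**

*(a) If $\sigma^2>2/3$, then $K_h\to\infty$ as $h\to\infty$.*

*(b) If $\sigma^2<2/3$, then $\limsup_{h\to\infty}K_h<\infty$.*

*(c) For each $a$ and $T$ there is $\sigma_0>0$ such that, if $\sigma<\sigma_0$, then $K_h=2$ for all sufficiently large $h$.*

The theorems are proved in Sections 3, 4 and 5, respectively.

## 3 Exact Optimality Conditions

### 3.1 The marginal value of a sensor

Define
$$\hat\lambda_t(\theta)\triangleq\mathrm E_N\lambda(X_t-\theta),\qquad \kappa_t(\theta)\triangleq\mathrm E_N[\tilde X\lambda(X_t-\theta)],$$
$$\varphi_\rho(\theta)\triangleq\int_0^T\mathrm E\,\frac{\kappa_t(\theta)^2}{\hat\lambda_t(\theta)}\,dt .$$

**Lemma 1.** *The error $\epsilon$ is vaguely continuous on $\{|\rho|\le h\}$. Along any segment $\rho_s=(1-s)\rho_0+s\rho_1$ of finite measures,*
$$\frac{d}{ds}\epsilon(\rho_s)=-\int\varphi_{\rho_s}\,d(\rho_1-\rho_0),\qquad 0\le s\le1.\tag{3}$$

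*Proof.* Let $m_\omega=\mathrm E[X_TL_\omega]/\mathrm EL_\omega$ and $G_\omega=m_\omega^2\,\mathrm EL_\omega$. Then
$$\sigma^2-\epsilon(\rho)=\sum_{n\ge0}\frac1{n!}\int G_\omega\prod_{i\le n}dt_i\,\rho(d\theta_i),\qquad 0\le G_\omega\le\mathrm E[X_T^2L_\omega]\le\sigma^2.\tag{4}$$

Suppose $\rho_j\to\rho$ vaguely. Then $\Lambda_{\rho_j}\to\Lambda_\rho$ pointwise and boundedly. For fixed spike times, $G_\omega$ therefore converges locally uniformly in the marks. It is dominated by $\mathrm E[X_T^2\prod_i\lambda(X_{t_i}-\theta_i)]$, which vanishes at infinity in the marks. Hence the integrals over marks converge, and dominated convergence gives continuity.

For the derivative, put $\Delta=\rho_1-\rho_0$, and let $\omega'$ be $\omega$ with one more point $(t,\theta)$. By (2), $\partial_sL_\omega=-\iint L_{\omega'}\,dt\,\Delta(d\theta)$. Thus
$$\partial_sG_\omega=\iint(m_\omega^2-2m_\omega m_{\omega'})\,\mathrm EL_{\omega'}\,dt\,\Delta(d\theta).$$
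This is bounded by $3T\sigma^2$ times the total variation of $\Delta$, so (4) may be differentiated term by term. Differentiating the product measures adds $m_{\omega'}^2\mathrm EL_{\omega'}$ to the integrand, which becomes $(m_{\omega'}-m_\omega)^2\,\mathrm EL_{\omega'}$. At $N=\omega$ we have $\mathrm EL_{\omega'}=\hat\lambda_t(\theta)\mathrm EL_\omega$ and $m_{\omega'}-m_\omega=\kappa_t(\theta)/\hat\lambda_t(\theta)$. This gives (3). ∎

The function $\varphi_\rho$ has a simple interpretation. A new sensor at $\theta$ is expected to fire at rate $\hat\lambda_t(\theta)$, and each of its spikes would move the final estimate by $\kappa_t(\theta)/\hat\lambda_t(\theta)$. Its value is the expected sum of the squared displacements. In particular, adding sensors never increases the error.

### 3.2 Regularity

We fix the reference population $\nu\triangleq\mathcal N(0,v_0)$, with $v_0=2+4\sigma^2$.

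**Lemma 2.** *For every finite measure $\rho$:*

*(a) $\varphi_\rho$ is real analytic and vanishes at infinity.*

*(b) $\|\varphi_\rho^{(j)}\|\le C_j$ for every $j$, with $C_j$ independent of $\rho$.*

*(c) $\int\varphi_\rho\,d\nu\ge c_\sigma\,\epsilon(\rho)^2\min\{T,\epsilon(\rho)/4D^2\}>0$. Here $c_\sigma$ depends only on $\sigma$, and is bounded away from zero for $\sigma\le1$.*

*Proof.* (a) Let $\mathrm E^+$ be the posterior expectation after adding a spike at $(t,\theta)$. The spike factors in (2) turn the prior into a Gaussian law under which $X_t$ has variance at most $\sigma^2$. The remaining factor lies in $[e^{-|\rho|T},1]$. So the variance of $X_t$ under $\mathrm E^+$ is at most $V=e^{|\rho|T}\sigma^2$, whatever the record.

For $z=\theta+iy$,
$$\lambda(x-z)=\lambda(x-\theta)\,e^{iy(x-\theta)}e^{y^2/2}.\tag{5}$$
If $y^2<1/V$, then $|\mathrm E^+e^{iyX_t}|\ge1-y^2V/2\ge1/2$, and so $|\hat\lambda_t(z)|\ge\frac12e^{y^2/2}\hat\lambda_t(\theta)$. The Cauchy–Schwarz inequality gives
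$$|\kappa_t(z)^2/\hat\lambda_t(z)|\le2e^{y^2/2}\,\mathrm E_N[\tilde X^2\lambda(X_t-\theta)].$$
By dominated convergence, $\varphi_\rho$ is holomorphic in this strip and vanishes at infinity.

(b) Let $Y=1+|\tilde X|+|X_t-\theta|$. Since $|\lambda^{(l)}(u)|\le C(1+|u|)^l\lambda(u)$, we have
$$|\hat\lambda_t^{(l)}|\le C\hat\lambda_t\,\mathrm E^+Y^l,\qquad|\kappa_t^{(l)}|\le C\hat\lambda_t\,\mathrm E^+Y^{l+1}.$$
The quotient rule and Hölder's inequality yield
$$|(\kappa_t^2/\hat\lambda_t)^{(j)}|\le C\hat\lambda_t\,\mathrm E^+Y^{j+2}=C\,\mathrm E_N[Y^{j+2}\lambda(X_t-\theta)]\le C\,\mathrm E_N[1+|\tilde X|^{j+2}].$$
The expectation of the last term is bounded independently of $\rho$.

(c) We have $\int\theta\kappa_t(\theta)d\theta=\sqrt{2\pi}\,\mathrm E_N[\tilde XX_t]$. Writing $\nu(\theta)$ for the density of $\nu$, the Cauchy–Schwarz inequality gives
$$2\pi\,(\mathrm E[\tilde XX_t])^2\le\int\mathrm E\frac{\kappa_t^2}{\hat\lambda_t}\,d\nu\cdot\int\frac{\theta^2\,\mathrm E\lambda(X_t-\theta)}{\nu(\theta)}d\theta .$$
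The last integral depends only on $\sigma$. Since $v_0\ge2(1+\sigma^2)$, it is finite, and bounded for $\sigma\le1$. Also $\mathrm E(X_T-X_t)^2\le D^2(T-t)$, so
$$\mathrm E[\tilde XX_t]\ge\epsilon-D\sqrt{\epsilon(T-t)}\ge\epsilon/2\qquad\text{when }T-t\le\epsilon/4D^2.$$
Integrating over these $t$ proves the bound. Finally, $\epsilon>0$ because the posterior is equivalent to the prior. ∎

### 3.3 Finite support

*Proof of Theorem 1.* Existence follows from Lemma 1 and compactness. Let $f$ be optimal, and apply (3) at $s=0$ with $\rho_0=hf$ and $\rho_1=h\delta_\theta$. This gives $\varphi_{hf}(\theta)\le\int\varphi_{hf}\,df$ for all $\theta$. The maximum of $\varphi_{hf}$ is positive by Lemma 2(c). Hence $|f|=1$ and
$$\operatorname{supp}f\subseteq\operatorname{argmax}\varphi_{hf}.\tag{6}$$
By Lemma 2(a), the right-hand side is a compact level set of a nonconstant analytic function, so it is finite. ∎

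## 4 Large Populations

High signal-to-noise asymptotics are classical for observations in white noise [15]. Here we need them for spikes, and for populations that vary with $h$.

### 4.1 Lower bound on the error

**Lemma 3.** *If $h_j\to\infty$ and $g_j\to f$ vaguely in $\mathcal P$, then $\liminf_j\sqrt{h_j}\,\epsilon(h_jg_j)\ge DF(f)$.*

*Proof.* We localize the Bobrovsky–Zakai bound [16], omitting the index $j$. Let $t_0=T-h^{-1/4}$. Condition on the state and the spikes up to $t_0$, with $X_{t_0}=x$.

Take a smooth, compactly supported $\chi$ on $[0,\infty)$ with $\chi(0)=1$. Let $\psi(t)=\chi(\sqrt h(T-t))$, which vanishes up to time $t_0$ when $h$ is large. Define
$$S_1=\frac1D\int(\psi'-a\psi)\,dW,\qquad S_2=\iint\psi(t)(\theta-X_t)\,[N(dt,d\theta)-h\lambda(X_t-\theta)g(d\theta)dt].$$
The variable $S_2$ is the derivative of $\log L_N(X)$ in the direction $\psi$, and it is centered given $X$.

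Gaussian integration by parts gives $\mathrm E[X_TS_1]=1$. It also gives $\mathrm E[ZS_1]=\mathrm E[ZS_2]$ for every bounded function $Z$ of $N$, and by truncation for every square-integrable one. Thus $\mathrm E[(X_T-Z)(S_1-S_2)]=1$, and the conditional error is at least $1/\mathrm E(S_1-S_2)^2$.

The functions $J_g$ are uniformly Lipschitz and converge pointwise to $J_f$. Therefore
$$\frac{\mathrm E(S_1-S_2)^2}{\sqrt h}=\frac{\int(\psi'-a\psi)^2dt}{D^2\sqrt h}+\sqrt h\int\psi^2\,\mathrm EJ_g(X_t)\,dt\ \to\ \frac1{D^2}\int\chi'^2+J_f(x)\int\chi^2 .$$
The infimum of the limit over $\chi$ is $\sqrt{J_f(x)}/D$. Since $X_{t_0}$ has density $p$, Fatou's lemma completes the proof. ∎

Since $k\le1$, we have $F\ge1$ on $\mathcal P$. By compactness, $\epsilon(\rho)\ge D/(2\sqrt h)$ for all large $h$ and all $|\rho|\le h$. Lemma 2(c) then gives, with $c_1=c_\sigma/32$,
$$\int\varphi_\rho\,d\nu\ge c_1Dh^{-3/2}\qquad(|\rho|\le h,\ h\text{ large}).\tag{7}$$

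### 4.2 A decoder attaining the bound

**Lemma 4.** *For every $f\in\mathcal P$, $\limsup_h\sqrt h\,\epsilon(hf_h)\le DF(f)$.*

*Proof.* Fix $\delta\in(0,1)$ and let $g=(1-\delta)f+\delta\nu$. Then $J=J_g$ is positive and continuous, and $F(g)\le(1-\delta)^{-1/2}F(f)$. Writing $n=\sqrt h$, it suffices to show that $\limsup n\,\epsilon(hg)\le DF(g)$.

*A preliminary estimate.* Independent randomization cannot lower the minimal error, so we may attribute each spike to one of the two components of $g$. Given $X$, spikes of the component $\delta\nu$ arrive at rate $ch\exp(-X_t^2/2(1+v_0))$. Their marks have law $\mathcal N(rX_t,r)$, with $r=v_0/(1+v_0)$. Let $Y_t$ be the average of $\theta_i/r$ over these spikes in $(t-1/n,t]$, or $0$ if there are none.

Given $X$, the number $K$ of these spikes is Poisson with some mean $M$. Thus $\mathrm E[K^{-2};K\ge1\mid X]\le6M^{-2}$ and $P(K=0\mid X)\le2M^{-2}$. By Jensen's inequality,
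$$M^{-2}\le Cn^{-1}\int_{t-1/n}^te^{X_u^2/(1+v_0)}du .$$
Since $1+v_0>4\sigma^2$, it follows that
$$\mathrm E(Y_t-X_t)^4\le C\,\mathrm E\sup_{t-1/n\le u\le t}(X_u-X_t)^4+C\,\mathrm E[(1+X_t^4)M^{-2}]\le Cn^{-2}.\tag{8}$$

*A linear correction.* Fix $L$, and let $\tau=n^{-3/4}$ and $Y=Y_{T-\tau}$. On $\{|Y|>L\}$ we use the estimate $Y_T$. By (8), this contributes at most $Cn^{-1}P(|Y|>L)^{1/2}$ to the MSE, with $C$ independent of $L$.

On $\{|Y|\le L\}$, put $b=D\sqrt{J(Y)}$, which is bounded above and away from zero. Let $w$ be the probability density on $(T-\tau,T]$ proportional to $e^{-nb(T-t)}$. We use the estimate
$$Z=Y+\frac1{hJ(Y)}\iint w(t)(\theta-Y)\,[N(dt,d\theta)-h\lambda(Y-\theta)g(d\theta)dt].$$
The function $x\mapsto\int(\theta-Y)\lambda(x-\theta)g(d\theta)$ has derivative $J(Y)$ at $Y$, and differs from its tangent there by at most $C(x-Y)^2$. Hence
$$Z-X_T=\int w(t)(X_t-X_T)\,dt+S+R,\qquad|R|\le C\int w(t)(X_t-Y)^2dt,$$
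where $S$ is the compensated Poisson integral of $w(t)(\theta-Y)/(hJ(Y))$. It is centered given $X$ and $Y$, so it is orthogonal to the first term. We bound the three second moments on $\{|Y|\le L\}$.

- By (8), $\mathrm ER^2\le C\tau^2=o(1/n)$.
- The first term equals $-\int\bar w\,dX$, where $\bar w(u)=\int_{T-\tau}^uw\le e^{-nb(T-u)}$. Its drift part is $O(1/n)$ in $L^2$. So its second moment is at most $\mathrm E[D^2/(2nb)]+o(1/n)$.
- We have $\int w^2=(1+o(1))nb/2$, and $\int(\theta-Y)^2\lambda(x-\theta)g(d\theta)\le J(Y)+C(|x-Y|+|x-Y|^2)$. So $\mathrm ES^2\le\mathrm E[b/(2nJ(Y))]+o(1/n)$.

The total is $n^{-1}D\,\mathrm E[J(Y)^{-1/2};|Y|\le L]+o(1/n)$. Since $Y\to X_T$ in probability, letting $h\to\infty$ and then $L\to\infty$ proves the claim. ∎

### 4.3 The limiting population

It is instructive to treat the more general criterion $F_\alpha(f)\triangleq\int pJ_f^{-\alpha}$. Our case is $\alpha=1/2$. The case $\alpha=1$ is the averaged Cramér–Rao bound for a static state.

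**Lemma 5.** *For $\alpha\ge1/2$, $F_\alpha$ has a unique minimizer $f$ in $\mathcal P$. It is symmetric and has unit mass. Its support has at least two points and no accumulation point, and it is finite if and only if $(1+\alpha)\sigma^2\le1$.*

*Proof.* The functional is lower semicontinuous by Fatou's lemma, and finite for a wide Gaussian population. So a minimizer $f$ exists, and scaling shows $|f|=1$. Strict convexity determines $J=J_f$. The Fourier transform
$$\hat k(\xi)=\sqrt{2\pi}\,(1-\xi^2)e^{-\xi^2/2}$$
vanishes only at $\pm1$, so $J$ determines $f$. Thus $f$ is unique, and hence symmetric. Since $F_\alpha(\delta_0)=\infty$, the support has at least two points, and $J>0$ everywhere.

Let $w=pJ^{-1-\alpha}$ and $\Phi=k*w$. Optimality gives $F_\alpha(f+s\delta_\theta)\ge(1+s)^{-\alpha}F_\alpha(f)$. Letting $s\downarrow0$ and using Fatou's lemma yields $\Phi(\theta)\le F_\alpha(f)$. The integrals of $w$ over unit intervals are therefore uniformly bounded. It follows that $w$ is tempered and $\Phi$ is entire. Since $\int\Phi\,df=F_\alpha(f)$,
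$$\operatorname{supp}f\subseteq\operatorname{argmax}\Phi .\tag{9}$$

Suppose that $\Phi$ is constant. Then $\hat k\hat w$ is a multiple of $\delta_0$. The zeros of $\hat k$ are simple and $w$ is even, so $w(x)=A+B\cos x$. As $J$ is entire, the identity
$$(1+\alpha)J'/J+w'/w=-x/\sigma^2$$
extends meromorphically to $\mathbb C$. If $B\ne0$, then $w$ has a complex zero. The left-hand side has a pole with positive residue there, which is impossible. If $B=0$, then $J$ is a Gaussian function, contradicting $\hat J(1)=0$. So $\Phi$ is not constant, and by (9) the support has no accumulation point.

Let $\pm\theta_1$ be atoms, with $\theta_1>0$. Then $J(x)\ge ce^{-x^2/2+\theta_1|x|}$. If $(1+\alpha)\sigma^2\le1$, it follows that $w$ is integrable. Then $\Phi$ vanishes at infinity, and the support is finite.

Conversely, a bounded support gives $J(x)\le Ce^{-x^2/2+C|x|}$. If $(1+\alpha)\sigma^2>1$, this forces $w(x)\to\infty$, contradicting the bound on its integrals over unit intervals. ∎

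*Proof of Theorem 2.* By Lemmas 3 and 4, every vague limit point of $f_h$ minimizes $F$, and $\sqrt h\,\epsilon(hf_h)\to D\min F$. The remaining claims follow from Lemma 5. The convergence is weak because the limit has unit mass. ∎

The value $2/3$ thus reflects the dynamics: the static criterion $F_1$ has its threshold at $1/2$.

Note also that a vague limit of Gaussian populations is a Gaussian, a point mass or zero. None of these equals $f_\infty$. By Lemma 3, the best Gaussian population is therefore worse than the optimum by a factor bounded away from one as $h\to\infty$.

## 5 The Number of Preferred Stimuli

### 5.1 Wide priors

*Proof of Theorem 3(a).* A vague limit of measures with at most $K$ support points has at most $K$ support points. For $\sigma^2>2/3$, the limit $f_\infty$ has infinitely many. So $K_h$ has no bounded subsequence. ∎

### 5.2 Localization of the posterior

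From here on, $\sigma^2<2/3$. Fix atoms $\pm\theta_1$ of $f_\infty$ with $\theta_1>0$, and let $I_\pm=\pm[\theta_1/2,2\theta_1]$. Choose $c_0\in(0,1)$ such that
$$f_\infty(\{\theta_1\})\ge2c_0,\qquad J_{f_\infty}\ge2c_0\Lambda_{f_\infty},\qquad J_{\delta_0+\delta_1}\ge c_0\Lambda_{\delta_0+\delta_1}.\tag{10}$$
This is possible because, for a finitely supported measure with at least two atoms, $J/\Lambda$ is positive, continuous and tends to infinity. Call a measure $f$ *regular* if
$$|f|\le2,\qquad f(I_\pm)\ge c_0,\qquad J_f\ge c_0\Lambda_f\ \text{ on }\mathbb R.$$

We use two standard facts about Gaussian measures.

- *Borell's inequality* [17]: $P(\|X\|>r)\le2\exp(-(r-C)^2/2\sigma^2)$ for $r\ge C$.
- *The Brascamp–Lieb inequality* ([18]; see [19] for path space): let $\Gamma$ be a centered Gaussian measure with squared Cameron–Martin norm $Q$, and let the probability measure $\pi$ have a log-concave density with respect to $\Gamma$. Then $\operatorname{Var}_\pi G\le\mathrm E_\pi\sup_\psi(\partial_\psi G)^2/Q(\psi)$ for every smooth Lipschitz functional $G$.

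**Lemma 6.** *There are $\eta>0$ and a bounded function $\Psi$, vanishing at infinity, with the following property. For all large $h$ and all regular $f$, there is a function $\bar\varphi$, holomorphic in $\{|\operatorname{Im}z|<1\}$, such that*
$$|\bar\varphi(z)|\le h^{-3/2}\Psi(\operatorname{Re}z),\qquad\sup_{\mathbb R}|\varphi_{hf}-\bar\varphi|\le h^{-3/2-\eta}.$$

*Proof.* All estimates below are uniform over regular $f$. Choose $\beta,\eta>0$ with
$$(1-2\beta)/\sigma^2>3/2+3\eta,\tag{11}$$
and put $R_h=\sqrt{2(1-2\beta)\log h}$. Let $\Lambda=\Lambda_f$, and let $\Lambda_\pm$ be the contributions of $I_\pm$ to it. For large $h$,
$$h\Lambda_\pm(v)\ge hc_0\lambda(|v|+2\theta_1)\ge h^\beta\qquad(|v|\le R_h+1).\tag{12}$$

*Step 1: a tube containing the state.* Call a continuous path $x$ *typical* for the record $N$ if the following conditions hold.

1. $\|x\|\le R_h$.
2. Divide $[0,T]$ into $\lceil h^{\beta/2}\rceil$ equal intervals. On each, $x$ oscillates by at most $h^{-\beta/8}$. Also, for both signs, the number of spikes in the interval with marks in $I_\pm$ is within a factor $1\pm h^{-\beta/8}$ of the integral of $h\Lambda_\pm(x_t)$ over it.
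3. Divide $[0,T]$ into $\lfloor h^{1-\beta/4}\int_0^T\Lambda(x_t)dt\rfloor$ intervals over which $h\Lambda(x_t)$ has the same integral $M\in[h^{\beta/4},2h^{\beta/4}]$. Each contains at least $(1-c_0/8)M$ spikes.

By Borell's inequality, $X$ violates condition 1 with probability at most $h^{-(1-2\beta)/\sigma^2+o(1)}$. By (12) and the Brownian and Poisson tail bounds, the probability that it satisfies condition 1 but violates another is at most $Ch\exp(-ch^{\beta/4})$.

The function $q=\log(\Lambda_+/\Lambda_-)$ satisfies $q'\ge\theta_1$, since $q'$ is an average over $I_+$ minus an average over $I_-$. On each interval of condition 2, the logarithm of the ratio of the two counts equals $q(x_t)+O(h^{-\beta/8})$ for some $t$ in that interval. Consequently, any two paths typical for the same record are within distance $\delta\triangleq Ch^{-\beta/8}$. We take $h$ so large that $2\delta\le1$.

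Let $\bar x$ be the mean of $P_N$ conditioned on the typical paths, and let
$$\mathcal C\triangleq\{y:\|y-\bar x\|\le\delta\}.$$
This convex set depends only on $N$ and contains all typical paths. If the typical paths have posterior probability zero, set $\mathcal C=\emptyset$, and interpret all quantities restricted to $\mathcal C$ as zero. Then
$$P(X\notin\mathcal C)\le h^{-(1-2\beta)/\sigma^2+o(1)}.\tag{13}$$

*Step 2: log-concavity on the tube.* The ratio $\Lambda'(v)/\Lambda(v)$ is the mean of $\theta-v$ under the probability measure $\lambda(v-\theta)f(d\theta)/\Lambda(v)$. Jensen's inequality and (12) give
$$\exp\big(\tfrac12(\Lambda'/\Lambda)^2\big)\le|f|/\Lambda\le2h\qquad\text{on }[-R_h-1,R_h+1].$$
Fix a typical path $x$. Since $\delta\sqrt{\log h}\to0$, we have $\Lambda(y_t)\le(1+o(1))\Lambda(x_t)$ for $y\in\mathcal C$. By (1) and regularity,
$$\Lambda''(y_t)\ge-(1-c_0)\Lambda(y_t)\ge-(1-c_0/2)\Lambda(x_t).$$
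Therefore $-\log L_N(y)-\frac12B(y)$ is convex on $\mathcal C$, where
$$B(\psi)\triangleq\sum_i\psi(t_i)^2-(1-c_0/2)\,h\int_0^T\Lambda(x_t)\psi(t)^2dt .$$

The negative term in $B$ comes from the absence of spikes. We show that the spikes, together with the prior, outweigh it. Let $I$ be an interval from condition 3, so that $|I|\le Mh^{-\beta}$ by (12). With $e=c_0/8$,
$$\max_I\psi^2\le(1+e)\min_I\psi^2+(1+1/e)\,|I|\int_I\psi'^2 .$$
Hence
$$\sum_{t_i\in I}\psi(t_i)^2\ge(1-e)M\min_I\psi^2\ge(1-c_0/4)\,h\int_I\Lambda(x_t)\psi^2dt-Ch^{-\beta/2}\int_I\psi'^2 .$$

The squared Cameron–Martin norm of the prior is
$$Q_0(\psi)=\frac1{D^2}\int_0^T(\psi'^2+a^2\psi^2)\,dt+\frac{\psi(0)^2+\psi(T)^2}{2\sigma^2}.$$
Summing over the intervals gives, for large $h$,
$$Q(\psi)\triangleq Q_0(\psi)+B(\psi)\ge\tfrac12Q_0(\psi)+H\int_0^T\psi^2dt,\qquad H\triangleq\tfrac14c_0^2h\,\lambda(\|x\|+2\theta_1).\tag{14}$$
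So the prior, reweighted by $e^{-B/2}$ and normalized, is a centered Gaussian measure with squared Cameron–Martin norm $Q$. The law $P_N(\cdot\mid\mathcal C)$ has a log-concave density with respect to it. We denote moments under $P_N(\cdot\mid\mathcal C)$ by a subscript $\mathcal C$.

By (12), $H\ge c_0h^\beta/4$, so $\ell=1/(D\sqrt H)$ is less than $T$ for large $h$. Then
$$\psi(T)^2\le\frac2\ell\int\psi^2+2\ell\int\psi'^2\le4DH^{-1/2}Q(\psi).$$
The Brascamp–Lieb inequality gives $\operatorname{Var}_{\mathcal C}X_T\le4DH^{-1/2}$.

Next, let $\vartheta_t$ be smooth, uniformly Lipschitz real functions with $|\vartheta_t'(v)|\le S$ for $|v-\bar x_t|\le\delta$. For any $u$ with $\int u^2=1$, the same inequality and (14) give
$$\operatorname{Var}_{\mathcal C}\int_0^Tu(t)\vartheta_t(X_t)\,dt\le S^2/H .$$
Apply the Cauchy–Schwarz inequality to the covariance of this integral with $X_T$, and take the supremum over $u$. The result is
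$$\int_0^T\operatorname{Cov}_{\mathcal C}(X_T,\vartheta_t(X_t))^2dt\le4DS^2H^{-3/2}\le32c_0^{-3}Dh^{-3/2}S^2\,\Xi(\|\bar x\|),\tag{15}$$
where $\Xi(r)\triangleq\lambda(r+2\theta_1+1)^{-3/2}$.

To average such bounds, note that $\|\bar x\|\le\|X\|+\delta$ when $X\in\mathcal C$. So for every nondecreasing $G\ge0$,
$$\mathrm E[P_N(\mathcal C)\,G(\|\bar x\|)]\le\mathrm E\,G(\|X\|+\delta).\tag{16}$$
Moreover, $\mathrm E\,\Xi(\|X\|+1)<\infty$ by Borell's inequality, because $3/4<1/(2\sigma^2)$.

*Step 3: the holomorphic part.* Let $m=\mathrm E_{\mathcal C}X_T$, and define
$$\bar\lambda_t(z)=\mathrm E_N[\lambda(X_t-z);\mathcal C],\qquad\bar\kappa_t(z)=\mathrm E_N[(X_T-m)\lambda(X_t-z);\mathcal C],$$
$$\bar\varphi(z)=\int_0^T\mathrm E\,\frac{\bar\kappa_t(z)^2}{\bar\lambda_t(z)}\,dt .$$
Let $\theta=\operatorname{Re}z$ and $|\operatorname{Im}z|<1$. By (5), on $\mathcal C$ the argument of $\lambda(X_t-z)$ stays within $\delta$ of a fixed value. Hence
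$$|\bar\lambda_t(z)|\ge\tfrac12P_N(\mathcal C)\,\lambda(|\bar x_t-\theta|+1).$$

Apply (15) to the real and imaginary parts of
$$\vartheta_t(v)=\lambda(v-z)\,\lambda(|\bar x_t-\theta|+1)^{-1/2}.$$
For $|v-\bar x_t|\le1$, its derivative is bounded by $Ce^{-(\bar x_t-\theta)^2/8}$. Using (16), we obtain
$$\int_0^T\mathrm E\left|\frac{\bar\kappa_t(z)^2}{\bar\lambda_t(z)}\right|dt\le h^{-3/2}\Psi(\theta),\qquad\Psi(\theta)\triangleq C\,\mathrm E\Big[\Xi(\|X\|+1)\,e^{-(|\theta|-\|X\|-1)_+^2/4}\Big].$$
The function $\Psi$ is bounded, and vanishes at infinity by dominated convergence. The integrand defining $\bar\varphi$ is holomorphic with bounded $L^1$ norm, so $\bar\varphi$ is holomorphic.

*Step 4: the remainder.* Fix a real $\theta$, and put $\xi=X_T-m$ and $\zeta^2=\mathrm E_N[1+\xi^2;\mathcal C^c]$. Then
$$\kappa_t-\bar\kappa_t=\mathrm E_N[\xi\lambda(X_t-\theta);\mathcal C^c]-\hat\lambda_t\,\mathrm E_N[\xi;\mathcal C^c],$$
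so $|\kappa_t-\bar\kappa_t|\le2\zeta\hat\lambda_t^{1/2}$. Since $|\xi|\le1$ on $\mathcal C$, we also have $|\bar\kappa_t|\le\bar\lambda_t$, and therefore
$$|\bar\kappa_t|\,\big(\bar\lambda_t^{-1/2}-\hat\lambda_t^{-1/2}\big)\le\hat\lambda_t^{1/2}-\bar\lambda_t^{1/2}\le\zeta .$$
Together these give $|\kappa_t\hat\lambda_t^{-1/2}-\bar\kappa_t\bar\lambda_t^{-1/2}|\le3\zeta$.

Since $|m|\le R_h+1$, Hölder's inequality with (11) and (13) gives $\mathrm E\zeta^2\le h^{-3/2-3\eta}$ for large $h$. By Minkowski's inequality,
$$\big|\varphi_{hf}^{1/2}-\bar\varphi^{1/2}\big|\le3\sqrt T\,h^{-3/4-3\eta/2}.$$
Combining this with $\bar\varphi\le Ch^{-3/2}$ completes the proof. ∎

### 5.3 Narrow priors

*Proof of Theorem 3(b).* We first show that no atoms escape to infinity. Choose $L\ge2+2\theta_1$ such that
$$\operatorname{supp}f_\infty\subset(-L,L),\qquad\sup_{|\theta|\ge L-1}\Psi(\theta)\le c_1D/4 .$$
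Write $f_h=f^{\rm in}+f^{\rm out}$, where $f^{\rm in}$ is the restriction to $[-L,L]$, and let $m=|f^{\rm out}|$.

By Theorem 2, $f^{\rm in}\to f_\infty$ weakly. For large $h$, (10) then gives $f^{\rm in}(I_\pm)\ge c_0$, and $J_{f^{\rm in}}\ge c_0\Lambda_{f^{\rm in}}$ on $[-L-1,L+1]$. Outside this interval, $J_{f^{\rm in}}\ge\Lambda_{f^{\rm in}}$. So $f^{\rm in}$ is regular.

The outer sensors might destroy regularity, so we give each of them a companion. Let $f^\sharp$ be the sum of $f^{\rm out}$ and its translate by $1$. By the last inequality in (10), $f^{\rm in}+sf^\sharp$ is regular for $0\le s\le1$. Monotonicity of the error, (3) and Lemma 6 give
$$\epsilon(hf^{\rm in})-\epsilon(hf_h)\le\epsilon(hf^{\rm in})-\epsilon\big(h(f^{\rm in}+f^\sharp)\big)\le2mh^{-1/2}\,(c_1D/4+h^{-\eta}).$$
On the other hand, optimality of $f_h$, (3) and (7) give
$$\epsilon(hf^{\rm in})-\epsilon(hf_h)\ge\epsilon(hf^{\rm in})-\epsilon\big(h(f^{\rm in}+m\nu)\big)\ge mh^{-1/2}c_1D .$$
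For large $h$, these bounds force $m=0$. Thus $f_h$ is regular and supported in $[-L,L]$.

We now count the atoms. Put $\Phi_h=h^{3/2}\varphi_{hf_h}$, and let $\bar\varphi_h$ be given by Lemma 6. By Montel's theorem, every sequence $h\to\infty$ has a subsequence along which $h^{3/2}\bar\varphi_h$ converges locally uniformly in the strip. The limit $\Phi_*$ is holomorphic, and $|\Phi_*|\le\Psi$ on $\mathbb R$.

On $\mathbb R$, the difference $u=\varphi_{hf_h}-\bar\varphi_h$ satisfies $\|u\|\le h^{-3/2-\eta}$. Each of its derivatives is bounded uniformly in $h$, by Lemma 2(b) and Cauchy's estimates. The Landau–Kolmogorov inequality
$$\|u^{(j)}\|\le C_{j,l}\,\|u\|^{1-j/l}\|u^{(l)}\|^{j/l}\qquad(0<j<l),$$
with $l$ large, gives $\|u^{(j)}\|=o(h^{-3/2})$. Hence, along the subsequence,
$$\Phi_h\to\Phi_*\quad\text{in }C^j[-L,L]\text{ for every }j.\tag{17}$$

By (6), the maximum of $\Phi_h$ is attained in $[-L,L]$, and by (7) it is at least $c_1D$. So $\max_{[-L,L]}\Phi_*\ge c_1D$. Since $\Phi_*$ vanishes at infinity, it is not constant.

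Suppose $K_h\to\infty$ along the subsequence. By compactness, some $\theta_0\in[-L,L]$ has an unbounded number of atoms in each of its neighborhoods. By (6), every atom is a zero of $\Phi_h'$. Rolle's theorem and (17) then give $\Phi_*^{(j)}(\theta_0)=0$ for all $j\ge1$. This makes $\Phi_*$ constant, a contradiction. ∎

### 5.4 Two subpopulations

*Proof of Theorem 3(c).* The function $k$ attains its maximum $2/e$ only at $\pm\sqrt2$, where $k''<0$, and it vanishes at infinity. So any function close enough to $k$ in $C^2$, on an interval containing $[-2,2]$, has at most two maximizers there. This applies to $k*\gamma$ whenever the probability measure $\gamma$ is close enough to $\delta_0$ in the weak topology.

Let $\sigma\to0$ with $a$ and $T$ fixed. We first consider $f_\infty$. Put $f^\circ=\frac12(\delta_{\sqrt2}+\delta_{-\sqrt2})$. By Jensen's inequality,
$$(J_{f_\infty}(0)+C\sigma)^{-1/2}\le F(f_\infty)\le F(f^\circ)\to(2/e)^{-1/2}.$$
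So $\int k\,df_\infty\to\max k$, and by symmetry $f_\infty\to f^\circ$. In particular, $J_{f_\infty}(x)\ge ce^{-x^2}$ uniformly for small $\sigma$. The measure $pJ_{f_\infty}^{-3/2}dx$, once normalized, therefore tends to $\delta_0$. By (9), $f_\infty$ has exactly two atoms $\pm\theta_1$ for small $\sigma$, with $\theta_1\in[1,2]$. The constants $c_0$ and $c_1$ can then be chosen independently of $\sigma$.

Now fix a small $\sigma$ and a subsequence as in (17). Define a measure on $\mathbb R$ by
$$\gamma_h(A)\triangleq h^{3/2}\,\mathrm E\Big[P_N(\mathcal C)\int_0^T\operatorname{Cov}_{\mathcal C}(X_T,X_t)^2\,1\{\bar x_t\in A\}\,dt\Big].$$
Since $\delta R_h\to0$, we have $\bar\lambda_t(\theta)=(1+o(1))P_N(\mathcal C)\lambda(\bar x_t-\theta)$ uniformly for $|\theta|\le L$. Apply (15) and (16) to
$$\vartheta_t(v)=\frac{\lambda(v-\theta)-\lambda'(\bar x_t-\theta)\,v}{\lambda(\bar x_t-\theta)^{1/2}},$$
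for which $S\le C\delta$. Since $\lambda'^2/\lambda=k$, Minkowski's inequality yields
$$h^{3/2}\bar\varphi_h=k*\gamma_h+o(1)\qquad\text{on }[-L,L].$$

Applying (15) and (16) to $\vartheta_t(v)=v$ shows that the measures $\gamma_h$ are bounded, and that
$$\gamma_h(\{|v|>r\})\le32c_0^{-3}D\,\mathrm E\big[\Xi(\|X\|+1);\ \|X\|>r-\delta\big].$$
Along a further subsequence, they converge weakly to a measure $\gamma$ with $\Phi_*=k*\gamma$ on $[-L,L]$. Since $k\le1$, we have $|\gamma|\ge c_1D$. Consequently
$$\frac{\gamma(\{|v|>r\})}{|\gamma|}\le\frac{32}{c_0^3c_1}\,\mathrm E\big[\Xi(\|X\|+1);\ \|X\|\ge r\big].$$

The law of $X/\sigma$ depends only on $a$ and $T$. For each $r>0$, the right-hand side therefore tends to zero with $\sigma$, and it does not depend on the subsequence. So for $\sigma$ below some $\sigma_0(a,T)$, the function $\Phi_*/|\gamma|$ is as close to $k$ as required. By (17), the same holds for $\Phi_h/|\gamma|$ when $h$ is large, and (6) gives $K_h\le2$ along the subsequence.

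Every sequence $h\to\infty$ has such a subsequence, so $K_h\le2$ for all large $h$. Finally, $K_h\ge2$ for large $h$ because $f_h\to f_\infty$. ∎

## 6 Conclusions

For a scalar stationary linear state observed by Gaussian sensors of a common width, the population that minimizes the exact finite-horizon filtering error consists of finitely many groups of identically tuned sensors. The narrow and wide regimes observed numerically in [2], [8] have a precise counterpart in this model, with a boundary at $\sigma_{\rm p}^2=\frac23\sigma_{\rm r}^2$. Below it, a bounded number of groups is optimal however large the population becomes. Above it, the number of groups must grow. The two examples in [8], with variance ratios $0.1$ and $10$, lie on opposite sides.

Several questions remain open. At the threshold itself the limiting population is finite, but we have not shown that $K_h$ is bounded. Above the threshold, we have not determined the growth rate of $K_h$. The results also do not cover the steady-state limit $T\to\infty$, feedback control, or multivariate preferred stimuli.
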